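\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BBP}{\mathbb P}
\newcommand{\BBE}{\mathbb E}
\newcommand{\CTW}{{\sf CTW}}
\newcommand{\BCT}{{\sf BCT}}
\newcommand{\pf}[1]{\noindent{\em #1. }}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\title{How Often Is the MAP Context Tree Wrong?\\
The Bayes Error of Bayesian Context Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A context tree and its parameters are drawn from the Bayesian Context Trees (BCT) prior, and $n$ symbols of the resulting chain are observed. We ask how likely it is that the best estimator misidentifies the tree. This probability was known to vanish at bounded depth, with no rate. It is shown to vanish very slowly. For the original binary context-tree weighting prior with unbounded depth, it is asymptotic to $4/\log_2 n$, and the corresponding constant is found for the critical prior on every alphabet. For subcritical priors its exact order is $(\log n)^{1/4}\exp\{-c\sqrt{\log n}\}$, with $c$ explicit. At a fixed maximal depth $D$, its exact order is $n^{-1/(2D-4)}$ for binary data when $D\geq5$, and $n^{-1/(2D-6)}$ for larger alphabets when $D\geq 7$. In each case the rate is set by contexts that belong to the model but never appear in the data.
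\end{abstract}

\section{Introduction}

Suppose that a time series $X_1^n$ on an alphabet of $m$ symbols has been generated by a variable-memory Markov chain, and that we wish to recover the context tree describing its memory. These models go back to Rissanen~\cite{rissanen}. The context-tree weighting (\CTW) algorithm~\cite{WST,willems98} averages over them, and the Bayesian Context Trees (\BCT) framework~\cite{BCT} uses the weights as a prior for inference. The prior on trees is a branching process, in which each node is a leaf with probability $\beta$, stopped at a maximal depth $D$. The maximum {\em a posteriori} probability (MAP) tree can be computed exactly~\cite{CTM,BCT}.

For a fixed chain with positive parameters, the MAP tree is well understood. It is eventually correct with probability one~\cite{K}, and the posterior mass of all other trees is almost surely $O(n^{-(m-1)^2/2+\epsilon})$~\cite{PK}. A different quantity appears in the last step of Kontoyiannis's proof of the minimax optimality of the \BCT\ mixture~\cite[Theorem~3.10]{K}. It is the probability $P_{e,n}$ that the MAP tree is wrong when the chain is {\em itself drawn from the prior}. No estimator has a smaller probability of error in this experiment, so $P_{e,n}$ measures how well model selection can work when the framework's assumptions hold exactly. That proof only needs $P_{e,n}\to0$, which follows by dominated convergence.

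In this paper we ask how fast $P_{e,n}$ tends to zero. One might expect errors to come mainly from sibling leaves with nearly equal parameters, which would give a rate of about $n^{-1/2}$ or better. In fact a much larger contribution comes from another source. The prior chooses the tree without regard to which strings the chain is likely to produce, so parts of the tree may go unvisited for a very long time. We show that this effect determines $P_{e,n}$, and that it leads to three different laws:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
depth & prior & order of $P_{e,n}$\\ \hline
unbounded & $\beta=1-1/m$ & $1/\log n$\\
unbounded & $\beta>1-1/m$ & $(\log n)^{1/4}\exp\{-c\sqrt{\log n}\}$\\
fixed, $D\geq7$ & any $\beta$ & $n^{-1/(2D-4)}$ if $m=2$; \ $n^{-1/(2D-6)}$ if $m\geq3$
\end{tabular}
\end{center}
The first row contains the original \CTW\ prior, for which $P_{e,n}\sim4/\log_2n$. Halving the probability of error then requires squaring the sample size.

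Section~\ref{s:prelim} gives the definitions. The results are stated and compared with earlier work in Section~\ref{s:main}, and they are proved in Section~\ref{s:proofs}.

\section{Preliminaries: Bayesian Context Trees}
\label{s:prelim}

\subsection{Variable-memory Markov chains}

Let $A=\{0,1,\ldots,m-1\}$, $m\geq2$. Strings are written in chronological order, with the most recent symbol last. They form a tree whose root is the empty string $\lambda$, and in which the children of $s$ are the strings $as$, $a\in A$. The ancestors of $s$ are therefore its suffixes, and its depth is its length $|s|$. A {\em model} $T$ is a finite subtree containing $\lambda$ in which every node is either a {\em leaf}, with no children, or {\em internal}, with all $m$ children.

A {\em past} is a left-infinite string $u$. Exactly one leaf $t(u)$ of $T$ is a suffix of $u$; it is the {\em context} of $u$. Given a probability vector $\theta_t$ on $A$ for each leaf $t$, the chain $\{X_i\}$ is defined by,
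$$\BBP(X_{i+1}=a\,|\,X_{-\infty}^i=u,\theta,T)=\theta_{t(u)}(a),\qquad i\geq0.$$
The initial context $X_{-\infty}^0=x_{-\infty}^0$ is arbitrary, fixed and known. A string $s$ is {\em visited} at time $i$ if it is a suffix of $X_{-\infty}^i$, and $M_s$ denotes the number of its visits at times $0,1,\ldots,n-1$.

\subsection{Prior structure}

Fix $\beta\in(0,1)$, and write $q=1-\beta$ and $\mu=mq$. We construct the priors for all depths together. Independently for every finite string $s$, {\em mark} $s$ with probability $q$, and independently draw $\theta_s\sim\mbox{Dir}(1/2,\ldots,1/2)$. Let $\bar T$ be the tree of all strings whose proper suffixes are all marked, so that,
\begin{equation}
\BBP(s\mbox{ is a node of }\bar T)=q^{|s|}.
\label{eq:node}
\end{equation}
This is a Galton--Watson tree with mean offspring number $\mu$. We call the prior {\em subcritical} if $\mu<1$ and {\em critical} if $\mu=1$; in both cases $\bar T$ is almost surely (a.s.) finite. We write $H$ for its height and $Z_r$ for its number of nodes at depth $r$.

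For $1\leq D\leq\infty$, the random model $T$ is $\bar T$ cut at depth $D$. Its law $\pi(T)$ is the \BCT\ prior~\cite[Proposition~3.1]{PK}. The original \CTW\ prior, $m=2$ and $\beta=1/2$, is critical. The default choice $\beta=1-2^{-m+1}$ of~\cite{BCT} is subcritical for every $m\geq3$.

\subsection{Marginal likelihood and the probability of error}

Let $a_s$ be the vector that counts how often each symbol follows $s$ in $x=x_1^n$. Integrating out the parameters gives~\cite[Lemma~2.1]{K},
\begin{equation}
P(x|T)=\prod_{t\text{ leaf of }T}P_{\rm KT}(a_t),
\qquad P_{\rm KT}(a):=\BBE\Big[\prod_{j\in A}\theta_\lambda(j)^{a(j)}\Big].
\label{eq:marginal}
\end{equation}
Note that an unvisited leaf contributes a factor of 1. Let $T^*(n)$ be a MAP model based on $X_1^n$. Our subject is the probability,
\begin{equation}
P_{e,n}:=\BBP(T^*(n)\neq T)=1-\sum_{x\in A^n}\max_T\pi(T)P(x|T),
\label{eq:Pe}
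\end{equation}
where $T$, $\theta$ and $X_1^n$ are all random. It is the minimum of $\BBP(\hat T\neq T)$ over all estimators $\hat T$.

\section{Main Results: Three Rates of Error}
\label{s:main}

Throughout, $\log$ is the natural logarithm. We write $f_n\sim g_n$ if $f_n/g_n\to1$, and $f_n\asymp g_n$ if the ratio is eventually bounded away from zero and infinity. All results hold for every initial context. In the first two theorems the depth may be infinite or may vary with $n$.

\subsection{The critical prior}

Let $\psi=\Gamma'/\Gamma$ be the digamma function.

\begin{theorem}
\label{thm:critical}
Suppose $\beta=1-1/m$ and $2\log n\leq D\leq\infty$. Then, as $n\to\infty$,
$$P_{e,n}\sim\frac{c_m}{\log n},\qquad\mbox{where}\quad
c_m=\frac{2\,[\psi(m/2)-\psi(1/2)]}{m-1}.$$
In particular, for the binary \CTW\ prior, $P_{e,n}\sim4/\log_2n$.
\end{theorem}

The constant has a simple explanation. A deep node of the tree looks like a uniformly random string. The chain produces such a string of length $d$ with probability about $e^{-d\chi}$, where $\chi$ is the cross-entropy rate of uniform noise with respect to the chain. So the tree can be recovered, roughly, when $H\chi<\log n$. The height has tail $\BBP(H>x)\sim2/((m-1)x)$, and the mean of $\chi$ is $\psi(m/2)-\psi(1/2)$ whatever the tree.

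\subsection{Subcritical priors}

When $\mu<1$, the size of the tree has exponential tails. Even so, the error decays more slowly than every power of $n$. Define,
\begin{equation}
z:=1+\frac1q-\frac1{1-(m-1)q},
\label{eq:z}
\end{equation}
and note that $z>1$ when $\mu<1$.

\begin{theorem}
\label{thm:sub}
Suppose $\beta>1-1/m$ and $2\log n\leq D\leq\infty$. Then, as $n\to\infty$,
$$P_{e,n}\asymp(\log n)^{1/4}\exp\Big\{-\sqrt{2\log z\,\log n}\Big\}.$$
\end{theorem}

For example, $z=3$ for the default ternary prior. Here the rate is due to a single small parameter that is used many times. If $0$ is a leaf, and a node elsewhere in the tree contains $k$ occurrences of $00$, then the frequency of that node is at most $\theta_0(0)^k$. Such a node exists with probability of order $z^{-k}$, and $\theta_0(0)^k<1/n$ with probability of order $n^{-1/(2k)}$. The theorem says that $P_{e,n}\asymp\sum_kz^{-k}n^{-1/(2k)}$.

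Theorem~\ref{thm:sub} also settles the remaining case $\beta<1-1/m$ with $D=\infty$. The tree may then be infinite, but the chain is still a.s.\ well defined, since each of the countably many possible pasts a.s.\ has an unmarked suffix. Each infinite tree has prior probability zero, and a finite tree with $I$ internal nodes has prior probability $\beta(q\beta^{m-1})^I$. Let $\beta^*>1-1/m$ solve $(1-\beta^*)(\beta^*)^{m-1}=q\beta^{m-1}$. The two priors are proportional on finite trees, so~(\ref{eq:Pe}) gives,
$$P_{e,n}(\beta)=1-\frac{\beta}{\beta^*}+\frac{\beta}{\beta^*}P_{e,n}(\beta^*).$$

\subsection{Bounded depth}

At a fixed depth the rate is polynomial, and its exponent does not depend on $\beta$.

\begin{theorem}
\label{thm:bounded}
Let $\beta\in(0,1)$ and $D<\infty$ be fixed. Then, as $n\to\infty$,
$$P_{e,n}\asymp
\begin{cases}
n^{-1/(2D-4)},&\mbox{if $m=2$ and $D\geq5$},\\
n^{-1/(2D-6)},&\mbox{if $m\geq3$ and $D\geq7$}.
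\end{cases}$$
\end{theorem}

We do not treat smaller depths, or depths that tend to infinity while staying below $2\log n$.

These rates carry over to two other quantities. First, the sum in~(\ref{eq:Pe}) is the Kraft sum of the idealised two-part code that describes the MAP tree and then the data, so $P_{e,n}$ is exactly the mass that this code leaves unused. The proof of~\cite[Theorem~3.10]{K} bounds the remainder in the minimax inequality by minus the logarithm of this sum. That upper bound is therefore of the order given in Theorem~\ref{thm:bounded}.

Second, the mean posterior probability of the true model is $\BBE[\sum_{T'}\pi(T'|X_1^n)^2]$. The sum lies between the largest posterior probability and its square, so,
$$P_{e,n}\leq\BBE\big[1-\pi(T|X_1^n)\big]\leq2P_{e,n}.$$
With $m=4$ and $D=10$, for instance, the posterior mass of the wrong models is a.s.\ $O(n^{-9/2+\epsilon})$ by~\cite{PK}, while its mean is of order $n^{-1/14}$.

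\subsection{History and bibliographical remarks}

The closest earlier result is the statement $P_{e,n}\to0$, for fixed $D$, in the proof of~\cite[Theorem~3.10]{K}. That argument is credited there, in the binary case, to Willems, Shtarkov and Tjalkens. We know of no earlier determination of the order of $P_{e,n}$ in any of the three regimes.

Other work concerns a fixed source. Consistency of context-tree estimators with growing or unlimited depth is proved in~\cite{CT,garivier}, and the almost sure rate quoted above is~\cite[Theorem~4.2]{PK}. Optimal error exponents for Markov order estimation are found in~\cite{FLN}. Finite-sample bounds on over- and under-estimation of context trees are given in~\cite{GalvesL,GL}. The under-estimation bound of~\cite{GL} depends on the smallest transition probability, and it degenerates on the sources that govern $P_{e,n}$. Impossibility results over large nonparametric classes appear in~\cite{GalloL}.

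Several ideas used below have precedents. The estimator in Proposition~\ref{prop:upper} is a simple variant of Rissanen's algorithm Context~\cite{rissanen}, with differences of frequencies as in~\cite{GalvesL}. Polynomial tails for exit times under Dirichlet transition probabilities are familiar from random walks in Dirichlet environment~\cite{tournier}. There each state has its own parameters. Here one parameter may be used repeatedly on the shortest route to a node, which reflects the known fact that the leaves of a tree need not be the states of a finite-state machine~\cite{MSW}. Lemma~\ref{lem:product} is an analogue, for a dependent pair, of Breiman's lemma on the tail of a product~\cite{breiman}.

\section{Proofs}
\label{s:proofs}

We write $L=\log n$ and $h=\lfloor3L/2\rfloor$, and we always take $n$ to be large. The letters $c,C$ denote positive constants that may change from line to line.

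We use two classical estimates of Kolmogorov~\cite[Chapter~I]{AN}. Consider a Galton--Watson process with one ancestor, offspring mean $\rho$ and offspring variance $\sigma^2\in(0,\infty)$. The probability that generation $k$ is nonempty is asymptotic to $2/(\sigma^2k)$ if $\rho=1$, and to a positive multiple of $\rho^k$ if $\rho<1$.

A {\em transition} is a pair $e=(t,a)$ of a leaf and a symbol, and its {\em cost} is $W_e=-\log\theta_t(a)$. If $t\neq\lambda$ ends with the symbol $b$, the {\em digram} of $e$ is $ba$. Since $\theta_t(a)$ has the Beta$(1/2,(m-1)/2)$ law, it falls in any interval of length $\epsilon$ with probability at most $C\sqrt\epsilon$. In particular $\BBP(W_e>w)\leq Ce^{-w/2}$. Also, the density of $W_e$ is at least $ce^{-w/2}$ for $w\geq1$. After the past $u$, the chain produces the string $y$ with probability $e^{-V(y|u)}$, where,
$$V(y|u):=\sum_{j=1}^{|y|}W_{(t(uy_1^{j-1}),\,y_j)}.$$

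All parameters are a.s.\ positive, so the chain, continued forever, visits every string infinitely often. Let $f_{v,j}$ be the proportion of zeros among the symbols that follow the first $j$ visits to $v$. If $v$ has a leaf $t$ as a suffix, these symbols are i.i.d.\ with law $\theta_t$ by the strong Markov property, and Hoeffding's inequality gives,
\begin{equation}
\BBP\big(|f_{v,j}-\theta_t(0)|>\epsilon\,\big|\,\theta,T\big)\leq2e^{-2j\epsilon^2}.
\label{eq:hoeffding}
\end{equation}
Note that every string which is not an internal node has a leaf as a suffix.

The first two results reduce Theorems~\ref{thm:critical} and~\ref{thm:sub} to the question of which nodes are visited.

\begin{lemma}
\label{lem:unvisited}
Suppose $\mu\leq1$. If $T$ has an internal node $s$ with $|s|\leq D-2$ and $M_s=0$, then $T^*(n)\neq T$.
\end{lemma}

\pf{Proof}
By~(\ref{eq:marginal}), pruning $T$ at $s$ does not change the marginal likelihood. Since $q\leq\beta$, the subtree at $s$ contributes a factor of at most $q\beta^m$ to $\pi(T)$. Pruning replaces this by the strictly larger factor $\beta$.
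\qed

Given a constant $B>0$, call a node $s$ {\em accessible} if there is a string $y$ with $|y|\leq h$ such that,
$$V(ys|u)\leq L-4B\sqrt L,\qquad\mbox{for every past }u.$$

\begin{proposition}
\label{prop:upper}
If $\mu\leq1$ and $D\geq2L$, then,
$$P_{e,n}\leq\BBP(H>h,\mbox{ or some node of $T$ is not accessible})+O\big(Le^{-B\sqrt L/2}\big).$$
\end{proposition}

\pf{Proof}
Let $\epsilon=e^{-B\sqrt L}$ and $N=\lceil\epsilon^{-3}\rceil$. {\em Flag} each string $s$ with $|s|<h$ for which $M_{0s},M_{1s}\geq N$ and $|f_{0s,N}-f_{1s,N}|>2\epsilon$. Let $\hat T$ be the smallest model in which all flagged strings are internal. Suppose that $H\leq h$, so that $T=\bar T$, and that:
\begin{itemize}
\item[$(a)$] $|f_{v,N}-\theta_t(0)|\leq\epsilon$ whenever $|v|\leq h$ and the leaf $t$ is a suffix of $v$;
\item[$(b)$] $|\theta_{0s}(0)-\theta_{1s}(0)|>4\epsilon$ for every node $s$ with $|s|<h$;
\item[$(c)$] $M_s\geq N$ for every node $s$.
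\end{itemize}
By $(a)$, only internal nodes of $T$ are flagged. By $(a)$--$(c)$, every internal node whose children are all leaves is flagged. Every internal node is a suffix of one of these, so $\hat T=T$.

By~(\ref{eq:hoeffding}), condition $(a)$ fails with probability at most $4m^he^{-2/\epsilon}$. By~(\ref{eq:node}), condition $(b)$ fails with probability at most $Ch\sqrt\epsilon$. For $(c)$, divide $X_1^{n-1}$ into blocks of length $2h$. If $s$ is accessible, each block begins with $ys$ with conditional probability at least $\epsilon^{-4}/n$, given everything before it. Hence $M_s$ stochastically dominates a binomial variable with mean at least $\epsilon^{-4}/(4h)\geq8N$, and the Chernoff bound gives $\BBP(M_s<N|\theta,T)\leq e^{-N}$. There are at most $2m^h$ nodes. The sum of these bounds is $O(L\sqrt\epsilon)$.
\qed

For the critical case, let $Y_t=-\frac1m\sum_a\log\theta_t(a)$. These variables are i.i.d.\ and independent of $\bar T$. They have finite variance and mean $\gamma=\psi(m/2)-\psi(1/2)$, and $Y_t\geq\log m$ by Jensen's inequality. With sums taken over the leaves of $\bar T$, define,
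$$\chi=\sum_tm^{-|t|}Y_t,\qquad\chi_r=\sum_{t:|t|<r}m^{-|t|}Y_t.$$
The weights in $\chi$ sum to 1, and those in $\chi_r$ sum to $1-Z_rm^{-r}$.

\begin{lemma}
\label{lem:product}
If $\mu=1$, then
$\displaystyle\lim_{r\to\infty}\lim_{x\to\infty}x\BBP(H\chi_r>x)=\lim_{x\to\infty}x\BBP(H\chi>x)=c_m.$
\end{lemma}

\pf{Proof}
The offspring variance is $\sigma^2=m-1$, and $\BBE Z_r=1$, $\BBE Z_r^2=1+r\sigma^2$. Let ${\cal F}_r$ be generated by the marks and parameters at depths less than $r$. Then $Z_r$ and $\chi_r$ are ${\cal F}_r$-measurable, and the $Z_r$ subtrees at depth $r$ are conditionally independent copies of $\bar T$. Kolmogorov's estimate gives,
\begin{equation}
\lim_{x\to\infty}x\BBP(H>x|{\cal F}_r)=\frac{2Z_r}{\sigma^2},
\qquad
\sup_{x>0}x\BBP(H>x|{\cal F}_r)\leq2r+CZ_r,
\label{eq:kolm}
\end{equation}
where the bound is trivial for $x\leq2r$ and is a union bound for $x>2r$. By dominated convergence,
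$$\lim_{x\to\infty}x\BBP(H\chi_r>x)=\frac2{\sigma^2}\BBE[Z_r\chi_r]
=\frac{2\gamma}{\sigma^2}\big[1-m^{-r}(1+r\sigma^2)\big],$$
which tends to $c_m$ as $r\to\infty$.

Next, Minkowski's inequality gives $\BBE[(\chi-\chi_r)^2|\bar T]\leq(CZ_rm^{-r})^2$. Write $b=CZ_rm^{-r}/x$. By Markov's inequality given $\bar T$, and then~(\ref{eq:kolm}),
\begin{align*}
\BBP\big(H(\chi-\chi_r)>x\big)
&\leq\BBE\min\{1,b^2H^2\}
=\BBE\int_0^{1/b}2b^2y\,\BBP(H>y|{\cal F}_r)\,dy\\
&\leq\BBE[2b(2r+CZ_r)]\leq\frac{Crm^{-r}}x.
\end{align*}
Finally, for $\epsilon\in(0,1)$,
$$\BBP(H\chi_r>x)\leq\BBP(H\chi>x)\leq\BBP\big(H\chi_r>(1-\epsilon)x\big)+\BBP\big(H(\chi-\chi_r)>\epsilon x\big).$$
Multiply by $x$, and let $x\to\infty$, $r\to\infty$ and $\epsilon\to0$, in that order.
\qed

\pf{Proof of Theorem~\ref{thm:critical}}
We first show that, outside an event of probability $o(1/L)$, every node $s$ of depth at most $h$ costs about $|s|\chi$. Let $R=\lceil\frac18\log_mL\rceil$. Call a string $s$ with $|s|\leq h$ {\em typical} if:
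\begin{itemize}
\item[$(i)$] the number of occurrences in $s$ of each $v\in A^R$ is within $L^{2/3}$ of $|s|m^{-R}$;
\item[$(ii)$] no prefix of $s$ longer than $\sqrt L$ is a suffix of $x_{-\infty}^0$.
\end{itemize}
Let $G$ be the event that all nodes of depth at most $h$ are typical, that $W_{(t,a)}\leq6\log L$ for all $a$ and all leaves $t$ of depth at most $h$, and that $Z_R\leq L^{1/16}$. We claim that,
\begin{equation}
\BBP(G^c)=o(1/L).
\label{eq:G}
\end{equation}

For a uniformly random string, each count in $(i)$ has mean within 1 of $|s|m^{-R}$, and it changes by at most $R$ when one symbol is changed. By the bounded differences inequality, the proportion of strings of any given length that are not typical is at most,
$$2m^R\exp\{-2(L^{2/3}-1)^2/(hR^2)\}+2m^{-\sqrt L}=O(L^{-3}).$$
By~(\ref{eq:node}) with $q=1/m$, the first condition in $G$ fails with probability $O(hL^{-3})$. The same is true of the second, since $\BBP(W_e>6\log L)=O(L^{-3})$. For the third, the offspring number lies in $[0,m]$ and has mean 1, so Hoeffding's lemma gives $\BBE e^{yZ_{i+1}}\leq\BBE e^{(y+m^2y^2/8)Z_i}$ for $y>0$. Each such step reduces $1/y$ by at most $m^2/8$. Starting from $y=4/(m^2R)$, we obtain $\BBE\exp\{4Z_R/(m^2R)\}\leq e^2$. Markov's inequality now gives~(\ref{eq:G}).

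Suppose $G$ holds, and let $s$ be a node with $|s|\leq h$. Call position $j$ of $s$ {\em short} if $j\geq R$ and $s_{j-R+1}^{j-1}$ has a leaf as a suffix. The cost of the symbol in a short position depends only on $s_{j-R+1}^j$. Let $S(s)$ be the total cost of the short positions. If every $v\in A^R$ occurred exactly $|s|m^{-R}$ times, this would equal $|s|\chi_R$. Therefore, by $(i)$,
\begin{equation}
\big|S(s)-|s|\chi_R\big|\leq6m^RL^{2/3}\log L=o(L).
\label{eq:short}
\end{equation}
There are $Z_R/m$ internal nodes at depth $R-1$. So the number of positions that are not short is at most $R+Z_R(hm^{-R}+L^{2/3})=O(L^{15/16})$.

\medskip\noindent{\em Upper bound. }
Fix $\epsilon\in(0,1/100)$, and suppose that $G$ holds and $H\chi\leq(1-\epsilon)L$. Since $\chi\geq\log2>2/3$, we have $H\leq h$, and so every transition costs at most $6\log L$. For every node $s$ and every past $u$,
$$V(s|u)\leq S(s)+O(L^{15/16}\log L)\leq H\chi+o(L).$$
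Thus every node is accessible, with $B=1$ and $y$ empty. By Proposition~\ref{prop:upper} and~(\ref{eq:G}),
$$P_{e,n}\leq\BBP\big(H\chi>(1-\epsilon)L\big)+o(1/L).$$
Lemma~\ref{lem:product} gives $\limsup_nLP_{e,n}\leq c_m/(1-\epsilon)$.

\medskip\noindent{\em Lower bound. }
Fix also $r$, and suppose that $G$ holds and $H\chi_r>(1+2\epsilon)L$. Choose an internal node $s$ at depth $\min\{H-1,h\}$, which is at most $D-2$. On $G$ we have $\chi_r\leq\chi_R\leq6\log L$, and also $h\chi_R\geq h(1-L^{-1/16})\log2\geq1.03L$. Hence,
$$|s|\chi_R\geq(1+2\epsilon)L-6\log L.$$
By $(ii)$, at most $\sqrt L$ symbols of any visit to $s$ lie in the initial context, and the others have to be produced by the chain. By~(\ref{eq:short}), the conditional probability of a visit at any given time is at most,
$$\exp\{-S(s)+6\sqrt L\log L\}\leq n^{-1-\epsilon}.$$
So $M_s=0$ with conditional probability at least $1-n^{-\epsilon}$, and Lemma~\ref{lem:unvisited} gives,
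$$P_{e,n}\geq(1-n^{-\epsilon})\big[\BBP\big(H\chi_r>(1+2\epsilon)L\big)-o(1/L)\big].$$
Letting $n\to\infty$ and then $r\to\infty$, Lemma~\ref{lem:product} gives $\liminf_nLP_{e,n}\geq c_m/(1+2\epsilon)$. Since $\epsilon$ was arbitrary, the result follows. For $m=2$, we have $\psi(1)-\psi(1/2)=2\log2$.
\qed

The upper bounds in the other two theorems rest on the following estimate. It says that, when one group of transitions is used clearly more often than each of the others, the total cost has a tail no heavier than if that group were a single transition and the rest were absent.

\begin{lemma}
\label{lem:tail}
Fix a model, a set of $J$ transitions partitioned into groups $E_1,\ldots,E_g$, and numbers $N_e\geq0$. Write $K_i=\sum_{e\in E_i}N_e$. Suppose that $k>0$, $\eta\in(0,1]$ and $\ell\geq0$ satisfy,
$$K_1\leq k,\qquad(1+\eta)K_i\leq k\;\mbox{ for }i\geq2,\qquad\ell(1+\log J)\leq\eta k/6.$$
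Then, for a constant $C=C(m,g,\eta)$ and all real $x$,
$$\BBP\Big(\sum_eN_eW_e+\ell\max_{e\notin E_1}W_e>x\Big)\leq Ce^{-x/(2k)},$$
where the term containing the maximum is omitted if $\ell=0$.
\end{lemma}

\pf{Proof}
We first remove the dependence between transitions from the same leaf. Let $S_t$ be i.i.d.\ Gamma$(m/2)$ variables, independent of $\theta$. The products $S_t\theta_t(a)$ are i.i.d.\ Gamma$(1/2)$, so the variables,
$$U_e:=W_e-\log S_t+\BBE\log S_t,\qquad e=(t,a),$$
are i.i.d., and $\BBE[U_e|\theta]=W_e$. Let $U$ be a further independent copy. It has positive mean, and $\BBP(U>v)\leq Ce^{-v/2}$. For any convex $f$, Jensen's inequality gives,
\begin{equation}
\BBE f\Big(\sum_{e\in E_i}N_eU_e\Big)\leq\BBE f(K_iU).
\label{eq:jensen}
\end{equation}

The indicator of the event in the lemma is at most $k^{-1}(\sum_eN_eW_e+\ell\max_{e\notin E_1}W_e-x+k)^+$, which is a convex function of the costs. By the conditional Jensen inequality, its mean does not decrease when each $W_e$ is replaced by $U_e$. Write $\Sigma=\sum_{e\notin E_1}N_eU_e$ and $U^*=\max_{e\notin E_1}U_e$. Applying~(\ref{eq:jensen}) to $E_1$, we find that the probability is at most,
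$$\frac1k\BBE\big(K_1U+\Sigma+\ell U^*-x+k\big)^+\leq Ce^{-x/(2k)}\,\BBE e^{(\Sigma+\ell U^*)/(2k)}.$$
Here we integrated the bound $\BBP(K_1U>v)\leq Ce^{-v/(2k)}$, which holds for all real $v$.

We bound the last expectation by H\"older's inequality, with exponents $p=1+\eta/2$ and $p'=1+2/\eta\leq3/\eta$. By~(\ref{eq:jensen}),
$$\BBE e^{p\Sigma/(2k)}\leq\prod_{i\geq2}\BBE e^{pK_iU/(2k)}\leq C,$$
because $pK_i/(2k)\leq p/(2+2\eta)<1/2$. And $y:=p'\ell/(2k)$ satisfies $4y\leq1/(1+\log J)$, so that
$\BBE e^{yU^*}\leq(J\,\BBE e^{U/4})^{4y}\leq e\,\BBE e^{U/4}$.
\qed

Next we count strings according to their digrams. Suppose $\mu<1$, and let $K_{ab}(s)$ be the number of occurrences of $ab$ in $s$, overlaps included. Let $\cal R$ be the set of strings $w$ such that $w0$ begins with $00$ and contains no other occurrence of $00$. Such a string $w0$ consists of $00$ followed by any number of pieces, each made of a nonempty block of nonzero symbols and then a zero. Therefore,
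\begin{equation}
\sum_{w\in\cal R}q^{|w|}=q\Big(1-\frac{(m-1)q^2}{1-(m-1)q}\Big)^{-1}=\frac1z.
\label{eq:renewal}
\end{equation}
For $\eta>0$, define,
$$\kappa(s)=\min_{a\in A}\max\Big\{K_{aa}(s),\;(1+\eta)\max_{bb'\neq aa}K_{bb'}(s)\Big\}.$$

\begin{lemma}
\label{lem:count}
If $\mu<1$, there are $\eta\in(0,1]$ and $C$ such that
$\sum_{s:\kappa(s)\geq k}q^{|s|}\leq Cz^{-k}$ for all integers $k\geq0$.
\end{lemma}

\pf{Proof}
The sum over all strings is $1/(1-\mu)$, so we may assume $k\geq1$. Suppose $\kappa(s)\geq k$. By considering the symbol $a$ that maximises $K_{aa}(s)$, we see that one of the following holds for some $a\neq b$:
$$(i)\;K_{aa}\geq k;\qquad(ii)\;(1+\eta)K_{ab}\geq k;\qquad(iii)\;(1+\eta)(K_{aa}+K_{bb})/2\geq k.$$
In case $(i)$, take $a=0$ by symmetry. Then $s$ contains a substring $w_1\cdots w_k0$ with all $w_i\in\cal R$. By~(\ref{eq:renewal}), such strings contribute at most $(1-\mu)^{-2}z^{-k}$.

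For the other cases, let $Q_{ab}$ be the $m\times m$ matrix with $qz$ in position $(a,b)$ and $q$ elsewhere. Let $v^a$ be the vector with $\omega=(1-(m-1)q)/q>1$ in position $a$ and 1 elsewhere. Since $q(\omega+m-1)=1$ and $q(z-1)=1-1/\omega$, we have $Q_{aa}v^a=v^a$. For $b\neq a$ we have $Q_{ab}v^a\leq v^a$, with strict inequality in row $a$. Now let $Q'$ be the entrywise geometric mean of $Q_{aa}$ and $Q_{bb}$, and let $v'$ be that of $v^a$ and $v^b$. The Cauchy--Schwarz inequality gives $Q'v'\leq v'$. This too is strict in row $a$, because $(qz\omega,q)$ and $(q,q\omega)$ are not proportional.

By the Perron--Frobenius theorem, $Q_{ab}$ and $Q'$ have spectral radius less than 1. By continuity, this remains true when $z$ is replaced by $z^{1+\eta}$ with $\eta$ small. Summing the powers of these matrices gives,
$$\sum_sq^{|s|}z^{(1+\eta)K_{ab}(s)}<\infty,\qquad
\sum_sq^{|s|}z^{(1+\eta)(K_{aa}(s)+K_{bb}(s))/2}<\infty.$$
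Hence cases $(ii)$ and $(iii)$ also contribute at most $Cz^{-k}$.
\qed

\pf{Proof of Theorem~\ref{thm:sub}}
Write $\nu=\log z$. The number of nodes of a subcritical Galton--Watson tree with bounded offspring has exponential tails. So $\bar T$ has at most $L$ nodes, except with probability $O(e^{-cL})$, which is negligible in both bounds.

\medskip\noindent{\em Upper bound. }
Fix $B>2\sqrt{2\nu}$, let $L'=L-4B\sqrt L$, and take $\eta$ from Lemma~\ref{lem:count}. Condition on a tree $T=\bar T$ with at most $L$ nodes; then $H\leq h$. The root is accessible. For a node $s\neq\lambda$, let $a$ attain the minimum in $\kappa(s)$, and let $k=\max\{\kappa(s),L^{1/4}\}$.

We choose a string $y$ that makes the cost of $s$ independent of the past, and that avoids the digram $aa$. Fix $b\neq a$ and let $j=\lfloor\log_mL\rfloor+1$. There are $m^j>L$ strings of the form $y=ba_1ba_2\cdots ba_jb$, so one of them is not a prefix of any node. For this $y$, each string $ys_1^i$ has a leaf as a suffix. Hence the transitions that produce $s_2,\ldots,s_{|s|}$ after $uys_1$ do not depend on $u$. Let $N_e$ be the number of times $e$ occurs among them.

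Group all the transitions of $T$ by their digrams, with $E_1$ the group of $aa$. The group totals are the counts $K_{bb'}(s)$, $b,b'\in A$. None of the $\ell=2j+2$ transitions that produce $ys_1$ belongs to $E_1$. So, for every $u$,
$$V(ys|u)\leq\sum_eN_eW_e+\ell\max_{e\notin E_1}W_e.$$
Here $J\leq mL$ and $\ell=O(\log L)$, while $k\geq L^{1/4}$. Lemma~\ref{lem:tail} applies, and it shows that $s$ fails to be accessible with conditional probability at most $Ce^{-L'/(2k)}$.

Now sum over $s$ using~(\ref{eq:node}), and apply Lemma~\ref{lem:count} to the strings with $i-1\leq\kappa(s)<i$, for each $i\geq1$. Proposition~\ref{prop:upper} gives,
$$P_{e,n}\leq C\sum_{i\geq1}e^{-\nu i-L'/(2i)}+Ce^{-L'/(2L^{1/4})}+O(e^{-cL})+O\big(Le^{-B\sqrt L/2}\big).$$
The last three terms are negligible. With $i_0=\sqrt{L'/(2\nu)}$, we have,
$$\nu i+\frac{L'}{2i}=\sqrt{2\nu L'}+\frac{\nu(i-i_0)^2}i,$$
so the sum is $O(L^{1/4}e^{-\sqrt{2\nu L'}})$. Since $\sqrt{L'}=\sqrt L-O(1)$, this is the required bound.

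\medskip\noindent{\em Lower bound. }
By relabelling the symbols, assume that $x_{-1}\neq0$. Condition on the event, of fixed positive probability, that $0$ is a leaf of $\bar T$ and $001$ is internal.

Define a process with ancestor $001$, in which the offspring of an individual $s$ are the internal nodes of the form $ws$, $w\in\cal R$. No element of $\cal R$ is a proper suffix of another, so the offspring of different individuals are determined by disjoint sets of marks. This is therefore a Galton--Watson process. Its offspring mean is $1/z$ by~(\ref{eq:renewal}). Its offspring variance is finite, since the number of offspring is at most the size of a copy of $\bar T$. So generation $k$ is nonempty with probability at least $cz^{-k}$. Every individual in that generation is an internal node that ends with $001$ and contains at least $k$ occurrences of $00$.

The cost $W=-\log\theta_0(0)$ is independent of the tree. Let $w_0=\sqrt{2\nu L}$, and suppose that $|W-w_0|\leq L^{1/4}$, that generation $k=\lceil(L+2)/W\rceil$ contains an individual $s$, and that $\bar T$ has at most $L$ nodes. Then $|s|\leq L$. Since $0$ is a leaf, each step from $0$ to $0$ has probability $e^{-W}$. A visit to $s$ at a time $i\geq|s|$ thus has probability at most $e^{-kW}\leq e^{-2}/n$. Since $x_{-1}\neq0$, the final $001$ of a visit at any time $i\geq0$ begins at time 0 or later. So a visit at a time $i<|s|$ has probability at most $e^{-W}$. Hence,
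$$\BBP(M_s>0|\theta,T)\leq e^{-2}+Le^{-W}\leq1/2.$$
By Lemma~\ref{lem:unvisited},
$$P_{e,n}\geq c\int_{|w-w_0|\leq L^{1/4}}e^{-w/2-\nu L/w}\,dw-O(e^{-cL}).$$
On this range, $w/2+\nu L/w=w_0+(w-w_0)^2/(2w)=w_0+O(1)$. So $P_{e,n}\geq cL^{1/4}e^{-w_0}$, as required.
\qed

\pf{Proof of Theorem~\ref{thm:bounded}}
Let $k=D-2$ if $m=2$, and $k=D-3$ if $m\geq3$. The assumptions on $D$ give $k>D/2$ and $k\geq3$. We show that $P_{e,n}\asymp n^{-1/(2k)}$. There are finitely many models, each with positive prior probability, so~(\ref{eq:Pe}) implies,
\begin{equation}
P_{e,n}\asymp\max_{T\neq T'}\sum_{x\in A^n}\min\{P(x|T),P(x|T')\}.
\label{eq:pairs}
\end{equation}

\noindent{\em Lower bound. }
Assume again that $x_{-1}\neq0$. Let $T$ be the smallest model in which $s=0^{D-2}1$ is internal, and let $T'$ be $T$ pruned at $s$. Note that $0$ is a leaf of $T$. Consider $v=0^{k+1}1$, which is $s$ if $m\geq3$, and is the child $0s$ if $m=2$. If $M_v=0$, then at most one child of $s$ is visited, and $P(x|T)=P(x|T')$ by~(\ref{eq:marginal}).

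Since $x_{-1}\neq0$, every visit to $v$ at a time $i\geq0$ begins at time 0 or later. It therefore requires $k$ steps from $0$ to $0$, and $\BBP(M_v>0|\theta,T)\leq n\theta_0(0)^k$. So the sum in~(\ref{eq:pairs}) is at least,
$$\BBP(M_v=0|T)\geq\tfrac12\BBP\big(\theta_0(0)\leq(2n)^{-1/k}\big)\geq cn^{-1/(2k)}.$$

\noindent{\em Upper bound. }
The sum in~(\ref{eq:pairs}) is at most the sum of the two error probabilities of any test between $T$ and $T'$. After exchanging the two models if necessary, there is a string $s$ that is internal in $T$ and a leaf of $T'$. Let $\cal L$ be the set of leaves of $T$ that have $s$ as a suffix. Let $v,v'$ be the two most visited strings in $\cal L$, and let $N=\min\{M_v,M_{v'}\}$. The test selects $T$ if and only if $N\geq1$ and $|f_{v,N}-f_{v',N}|>2N^{-1/3}$.

We analyse it under either model, with costs computed in that model. Under $T$, let $\delta$ be the minimum of $|\theta_t(0)-\theta_{t'}(0)|$ over distinct $t,t'\in\cal L$. Under $T'$, let $\delta=1$. Choose two children of $s$; if $m\geq3$ and $s\neq\lambda$, choose them so that neither begins with the first symbol of $s$. For each past $u$ and each chosen child $w$, let $y=y(u,w)$ be the shortest string, possibly empty, such that $uy$ ends with $w$. Then $y$ is a suffix of $w$, and $|y|\leq D$. Let $V$ be the maximum of $V(y|u)$ over $u$ and $w$. Only the last $D$ symbols of $u$ matter, so this is a maximum of finitely many variables.

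\medskip\noindent{\em Step 1: The error given the parameters. }
In each block of $D+1$ consecutive times, a chosen child is visited with conditional probability at least $e^{-V}$. Its visits are shared among at most $m^D$ strings in $\cal L$. Let $j=\frac12m^{-D}\lfloor n/(D+1)\rfloor e^{-V}$. Comparison with a binomial variable and Chebyshev's inequality give $\BBP(N<j|\theta)\leq C/j$.

By~(\ref{eq:hoeffding}), except with probability $C\sum_{i\geq j}e^{-2i^{1/3}}\leq C/j$, each $f_{t,i}$ with $t\in\cal L$ and $i\geq j$ is within $i^{-1/3}$ of its mean. These means are all equal under $T'$, and they are at least $\delta$ apart under $T$. If neither exception occurs and $j>64\delta^{-3}$, the test is correct. So its conditional probability of error is at most $\min\{1,Ce^V\delta^{-3}/n\}$. Since $1/(2k)<1$, the mean of this is $O(n^{-1/(2k)})$, provided that for each $u$ and $w$,
\begin{equation}
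\BBP\big(V(y|u)+3\log(1/\delta)>x\big)\leq Ce^{-x/(2k)},\qquad x\in\mathbb R.
\label{eq:target}
\end{equation}

\noindent{\em Step 2: No transition occurs more than $k$ times in $V(y|u)$. }
If $s=\lambda$, then $|y|\leq1$ and there is nothing to prove. Otherwise the root is internal in both models, and each transition has a digram. A digram $ab$ with $a\neq b$ cannot occur at two consecutive steps, so it occurs at most $\lceil D/2\rceil\leq k$ times.

A digram $aa$ can only occur inside $w$. Indeed, if $y=w$, then by minimality $u$ does not end with the first symbol of $w$. Suppose $aa$ occurs more than $k$ times. For $m=2$ this forces $w=a^D$. For $m\geq3$, the first two symbols of $w$ differ, and it forces $w=ba^{D-1}$ with $b\neq a$. In both cases $s=a^{D-1}$, so $a^i$ is internal in both models for all $i\leq D-2$. At the steps with digram $aa$, the current past ends with a maximal run of $a$'s, and the lengths of these runs are distinct and at most $D-1$. When the length is $i\leq D-2$, the context is longer than $i$, so it determines $i$. Hence these steps have distinct contexts, and each transition with digram $aa$ occurs at most once. This proves the claim.

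Since $|y|\leq D<2k$, at most one transition occurs exactly $k$ times. Apply Lemma~\ref{lem:tail} with each transition that occurs as a separate group, the most frequent one first, and with $\eta=1/k$ and $\ell=0$. This gives,
\begin{equation}
\BBP(V(y|u)>x)\leq Ce^{-x/(2k)},\qquad x\in\mathbb R,
\label{eq:Vtail}
\end{equation}
which is~(\ref{eq:target}) under $T'$.

\medskip\noindent{\em Step 3: The separation. }
Under $T$, write $V(y|u)=V'+V''$, where $V''$ collects the transitions from leaves in $\cal L$. Each such leaf has length at least $|w|$. If it were the context at two steps, the symbols produced between those steps could be deleted from $y$, contradicting minimality. So $V''$ is a sum of at most $D$ independent costs, and $\BBE e^{5V''/12}<\infty$.

The density of $\theta_t(0)$ has an integrable $p$th power for every $p<2$. By Young's convolution inequality, the density of the difference of two independent copies has an integrable $p$th power for every finite $p\geq1$. H\"older's inequality then gives $\BBE\delta^{-5/6}<\infty$. Since $k\geq3$, another application of H\"older's inequality gives,
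$$\BBE\exp\Big\{\frac{V''+3\log(1/\delta)}{2k}\Big\}
\leq\BBE\big[e^{V''/6}\delta^{-1/2}\big]
\leq\big(\BBE e^{5V''/12}\big)^{2/5}\big(\BBE\delta^{-5/6}\big)^{3/5}<\infty.$$
Finally, $V'$ is independent of $(V'',\delta)$, and it satisfies the bound~(\ref{eq:Vtail}) because $V'\leq V(y|u)$. Conditioning on $(V'',\delta)$ gives~(\ref{eq:target}) under $T$, and completes the proof.
\qed

\end{document}
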